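# Unprunable DAG-DNNs and the size of winning tickets under unrestricted retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang proposed a weak lottery ticket hypothesis for deep neural networks on directed acyclic graphs (DAG-DNNs), which asks a sub-network to match only the training loss of the original network. We show how much pruning this requirement can permit. We construct a ReLU network with $n$ neurons, weights $\pm1$, and fewer than $18\log_2 n$ training samples with Boolean inputs, from which no neuron or arc can be removed, even if all remaining weights and biases are retrained. The samples determine every parameter up to rescaling. The construction also yields convolutional networks in which $O(\log^2 n)$ samples make 99% of the neurons indispensable. For trees of depth $L$ and $N\ge 18L$ samples, we prove that the worst-case size of the smallest winning ticket lies between $(N/(12L))^L$ and $(3N/L)^L$. For general DAGs of fixed depth, it is $\Theta(N^L)$. If the first level of neurons reads every input coordinate, it is only $\Theta(NL)$.

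## 1 Introduction

A network with many more neurons than training samples is expected to contain redundant neurons. The lottery ticket hypothesis [1] is one expression of this expectation. Hwang [2] studied a weak version in which only training performance has to be preserved. He gave a pruning criterion that can be applied to any DAG-DNN, and asked more generally which conclusions about neural networks hold for all architectures. His criterion is a sufficient condition. It leaves open whether every heavily over-parameterized DAG-DNN has a small winning ticket, which some better criterion might find.

For fully connected networks the answer is yes. The values of a neuron on $N$ samples form a vector in $\mathbb R^N$, so $N$ neurons per layer can replace all the others. Counting parameters suggests a similar answer for every architecture once retraining is allowed, because fitting the data imposes only $N$ equations.

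We show that this prediction fails by an exponential margin. Our example has $n$ neurons, while its depth, input dimension, and number of samples are all $O(\log n)$. Every choice of parameters that fits the samples uses every arc. The statement covers all parameter values, so it applies to every pruning criterion, initialization, rewinding schedule, and training algorithm.

The construction uses the fact that a sum of non-negative terms vanishes only if every term does. One sample can therefore bound the responses of exponentially many neurons from above. Another sample prescribes the sum of these responses and forces all the bounds to be attained.

We also prove upper bounds. The main one states that every tree of depth $L$ has a ticket with fewer than $\binom{N+L}{L}$ neurons. The table gives the resulting worst-case ticket sizes for $N\ge18L$.

| Architectures of depth at most $L$ | Lower bound | Upper bound |
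|---|---|---|
| DAGs with a dense first level | $(N-2)L/2$ | $(N-1)L$ |
| Trees | $(N/(12L))^L$ | $(3N/L)^L$ |
| All DAGs | $(N/(12L))^L$ | $N^L$ |

Section 2 describes the model and earlier work on pruning. Section 3 presents the example and its variants for classification and convolution. Section 4 proves the upper bounds, and Section 5 concludes.

**Notation:** We write $\rho(t)=\max\{t,0\}$. Vectors are set in bold, and $\mathbf e_1,\dots,\mathbf e_4$ is the standard basis of $\mathbb R^4$. In a tree, arcs point from children to parents, and a node $a$ is *below* $v$ if a non-empty path leads from $a$ to $v$.

## 2 Related works

### 2.1 DAG-DNNs with scalar nodes

We consider finite DAGs with $d$ input nodes and one output node $O$. The other nodes are called *neurons*, and each lies on a path from an input to $O$. A parameter $\theta$ assigns a weight to each arc and a bias to each non-input node. An input node $a$ has its coordinate as its value $h_a$. The remaining values are

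$$
z_v=b_v+\sum_{a\to v}w_{v,a}h_a,\qquad h_v=\rho(z_v)\ \ (v\ne O),\qquad F_\theta=z_O .
$$

These networks are DAG-DNNs in the sense of [2], [3]. A neuron is a concatenation followed by an affine map and a ReLU. The maps that select, duplicate, and concatenate coordinates belong to the architecture and are not trained.

The *size* of a network is its number of neurons. Its *depth* is the largest number of neurons on a path. The *level* of a neuron is the length of a longest path to it from an input. A network has a *dense first level* if every neuron of level 1 receives all inputs. It is a *tree* if every neuron has exactly one outgoing arc; an input may still feed several nodes.

**Definition 1.** (i) A *sub-network* is obtained by deleting arcs, and by deleting neurons together with their arcs.

(ii) Given a network, a parameter $\theta$, and inputs $\mathbf u_1,\dots,\mathbf u_N$, a *ticket* is a sub-network with arbitrary new weights and biases whose output at each $\mathbf u_i$ is $F_\theta(\mathbf u_i)$.

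(iii) $T(N,L)$ is the supremum of the smallest ticket size over all networks of depth at most $L$, all parameters, and all choices of $N$ inputs. We write $T_{\rm tree}$ and $T_{\rm dense}$ when the networks are restricted to trees or to networks with a dense first level.

A ticket attains the training loss of the original network, for every loss that depends only on the outputs, without further iterations. All three quantities in (iii) are non-decreasing in $N$ and $L$. We assume $N\ge2$ throughout.

### 2.2 Network pruning

Theorem 7 of [2] removes nodes whose values vanish on all training samples. Under further conditions on the loss and on a size penalty, it bounds the loss of the pruned network by $(c+1)\epsilon_0^*$, where $\epsilon_0^*$ is the best training loss of the original network. A more general step removes neurons whose value vectors are linear combinations of others, as in [4] and [5, Lemma 10]. It is also well known that $N$ ReLUs along one projection can interpolate $N$ distinct points [6]. We use both ideas in Section 4.1.

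Known obstructions to pruning are of two kinds. Those for neuron pruning in [7], [8] concern random weights that are not retrained. Those that allow the weights to be chosen are, to our knowledge, polynomial in $N$ and $d$. Siegel [9] showed that interpolating irregularly spaced data can require $\Omega(N)$ parameters. Jacot et al. [10] showed that $N(N+1)$ neurons per layer suffice to minimize an $L_2$-regularized loss in a fully connected network, and gave an example requiring $N^2/4$. Kumar, Luo, and Sellke [11] showed that smooth interpolation of noisy data requires an effective parameter count of order $Nd$. Our lower bound allows unrestricted retraining, assumes no bound on norms or smoothness, and is exponential in $N+d$.

Our proof passes through an identifiability statement. The sufficient condition for local identifiability in [12] requires at least as many scalar observations as free parameters, and concerns parameters near which the activation patterns of the samples are constant. We instead place samples on the breakpoints of many neurons at once. The principle that non-negativity can make an underdetermined system uniquely solvable is familiar from sparse recovery [13]. Here the required signs are not assumed, and must themselves be deduced from the data.

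## 3 A network that cannot be pruned

### 3.1 The network and its training data

Fix integers $M\ge2$ and $L\ge1$. The neurons of $\mathcal G_{M,L}$, together with $O$, form a complete $M$-ary tree rooted at $O$. For $1\le j\le L$, let $V_j$ be the set of $M^j$ neurons at distance $j$ from $O$. The size is
$$n=M+\dots+M^L.$$

The input consists of blocks $\mathbf x_{j,i}\in\mathbb R^4$, where $1\le j\le L$ and $1\le i\le M$. A neuron $v\in V_j$ that is the $i$-th child of its parent receives its own children and the block $\mathbf x_v:=\mathbf x_{j,i}$. The reference parameter $\theta^*$ has zero biases and is defined by

$$
h_v=\rho\Big(\langle\mathbf a^*,\mathbf x_v\rangle+\sum_{c\text{ child of }v}h_c\Big),\qquad
F_{\theta^*}=\sum_{v\in V_1}h_v,\qquad \mathbf a^*=(1,1,-1,-1).
$$

The samples are assembled from the six patterns

$$
P=\{\mathbf e_1,\ \mathbf e_2,\ \mathbf e_3,\ \mathbf e_1+\mathbf e_2,\ \mathbf e_1+\mathbf e_2+\mathbf e_3,\ \mathbf e_1+\mathbf e_2+\mathbf e_4\}.
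$$

Their responses $\tau(\mathbf p)=\rho(\langle\mathbf a^*,\mathbf p\rangle)$ are $1,1,0,2,1,1$, respectively. Let $\bar{\mathbf p}$ be $\mathbf 0$, $\mathbf e_3$, or $\mathbf e_3+\mathbf e_4$ according as $\tau(\mathbf p)$ is $0$, $1$, or $2$. Then $\langle\mathbf a^*,\bar{\mathbf p}\rangle=-\tau(\mathbf p)$.

In the following list, $\mathbf p\in P$, $1\le i\le M$, and $1\le j<L$. Blocks that are not mentioned are zero.

- **S0. Origin.** The input is zero and the label is $0$.
- **S1. Top samples**, one for each $(i,\mathbf p)$. Set $\mathbf x_{1,i}=\mathbf p$. The label is $\tau(\mathbf p)$.
- **S2. Bounding samples**, one for each $(j,i,\mathbf p)$. Set $\mathbf x_{j,1}=\dots=\mathbf x_{j,M}=\bar{\mathbf p}$ and $\mathbf x_{j+1,i}=\mathbf p$. The label is $0$.
- **S3. Summing samples**, one for each $(j,\mathbf p)$. Set $\mathbf x_{j,1}=\dots=\mathbf x_{j,M}=\mathbf e_1$ and $\mathbf x_{j+1,1}=\dots=\mathbf x_{j+1,M}=\mathbf p$. The label is $M^j(1+M\tau(\mathbf p))$.

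The number of samples is
$$
N=1+6M+6(M+1)(L-1)<6(M+1)L. \tag{1}
$$

The parameter $\theta^*$ fits all the labels. This is immediate for S0 and S1. Every neuron of $V_j$ has value $0$ in S2 and value $1+M\tau(\mathbf p)$ in S3, and the nodes above $V_j$ add these values.

### 3.2 Recovery of the parameters

Let $\theta$ be an arbitrary parameter of $\mathcal G_{M,L}$. We normalize it by visiting $V_1,V_2,\dots,V_L$ in this order. If the current outgoing weight of $v$ is $w$, write $w=\sigma_v|w|$ with $\sigma_v\in\{-1,1\}$. Multiply the bias and incoming weights of $v$ by $|w|$, and replace $w$ by $\sigma_v$. This leaves $F_\theta$ unchanged, even when $w=0$, and gives

$$
z_v=b_v+\langle\mathbf a_v,\mathbf x_v\rangle+\sum_{c\text{ child of }v}\sigma_c\rho(z_c),\qquad
F_\theta=b_O+\sum_{v\in V_1}\sigma_v\rho(z_v).
$$

If some arc originally had weight zero, then some coordinate of some $\mathbf a_v$ is now zero.

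Let $\beta_v=z_v(\mathbf 0)$, and define
$$
g_v(\mathbf p)=\sigma_v\big[\rho(\beta_v+\langle\mathbf a_v,\mathbf p\rangle)-\rho(\beta_v)\big],\qquad
\delta_v=\max_{\mathbf p\in P}|g_v(\mathbf p)-\tau(\mathbf p)|.
$$
Thus $g_v(\mathbf p)$ is the change in the contribution of $v$ to its parent when $\mathbf x_v=\mathbf p$ and all neurons below $v$ read zero blocks. The first lemma shows that the six patterns determine a neuron, including its sign.

**Lemma 2.** If $\delta_v<1/4$, then $\sigma_v=1$, $\|\mathbf a_v-\mathbf a^*\|_\infty\le2\delta_v$, and $|\beta_v|\le3\delta_v$.

*Proof.* We omit the subscript $v$. Suppose that $\sigma=-1$. Then $g=\min\{A,\rho(\beta)\}$ for an affine function $A$, and
$$\rho(\beta)\ge g(\mathbf e_1+\mathbf e_2)\ge2-\delta>1+\delta.$$
Hence $g=A$ at $\mathbf 0,\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\mathbf e_1+\mathbf e_2+\mathbf e_3$, since $g\le1+\delta$ at these points. As $g(\mathbf 0)=0$, we obtain
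$$
1+\delta\ge g(\mathbf e_1+\mathbf e_2+\mathbf e_3)=g(\mathbf e_1)+g(\mathbf e_2)+g(\mathbf e_3)\ge2-3\delta .
$$
This contradicts $\delta<1/4$.

Therefore $\sigma=1$ and $g=\max\{A,-\rho(\beta)\}$, where $A(\mathbf p)=\min\{\beta,0\}+\langle\mathbf a,\mathbf p\rangle$. At the five patterns other than $\mathbf e_3$, we have $g>0$ and hence $g=A$. Each $\mathbf e_k$ is a difference of two of these five patterns, so $|a_k-a_k^*|\le2\delta$. Also,
$$
\min\{\beta,0\}=g(\mathbf e_1)+g(\mathbf e_2)-g(\mathbf e_1+\mathbf e_2)\ge-3\delta .
$$
Finally, $A(\mathbf e_3)\le-1+2\delta<-\delta\le g(\mathbf e_3)$. It follows that $g(\mathbf e_3)=-\rho(\beta)$, and so $\rho(\beta)\le\delta$. ∎

Once the upper neurons are known, the output reports a sum of non-negative terms, one for each neuron of $V_j$.

**Lemma 3.** Suppose that $\sigma_v=1$ on $V_1\cup\dots\cup V_j$, and that $\mathbf x_v=\mathbf 0$ on $V_1\cup\dots\cup V_{j-1}$. Then
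$$
\Big|F_\theta(\mathbf x)-F_\theta(\mathbf 0)-\sum_{v\in V_j}\rho\big(z_v(\mathbf x)-\beta_v\big)\Big|
\le\sum_{v\in V_1\cup\dots\cup V_j}|\beta_v| .
$$

*Proof.* The number $\rho(\beta+t)-\rho(t)$ lies between $0$ and $\beta$, as does $\rho(\beta)$. Hence
$$
|\rho(\beta+t)-\rho(\beta)-\rho(t)|\le|\beta|. \tag{2}
$$
Put $\Delta_v=h_v(\mathbf x)-h_v(\mathbf 0)$. Define $S_v=\rho(z_v(\mathbf x)-\beta_v)$ for $v\in V_j$. For neurons above $V_j$, define $S_v=\sum_cS_c$, where $c$ ranges over the children of $v$. All $S_v$ are non-negative.

For $v\in V_j$, inequality (2) gives $|\Delta_v-S_v|\le|\beta_v|$. For $v$ above $V_j$, we have $z_v(\mathbf x)=\beta_v+\sum_c\Delta_c$. Since $\rho$ is 1-Lipschitz, (2) gives
$$
|\Delta_v-S_v|\le|\beta_v|+\Big|\rho\Big(\sum_c\Delta_c\Big)-\rho\Big(\sum_cS_c\Big)\Big|
\le|\beta_v|+\sum_c|\Delta_c-S_c| .
$$
Apply this recursively and use $F_\theta(\mathbf x)-F_\theta(\mathbf 0)=\sum_{v\in V_1}\Delta_v$. ∎

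**Theorem 4 (Unprunability).** Let $0\le\varepsilon<\frac12n^{-8}$. Suppose that a parameter $\theta$ of $\mathcal G_{M,L}$ fits every sample S0–S3 with error at most $\varepsilon$. Then every arc has non-zero weight. If $\varepsilon=0$, then $\theta$ equals $\theta^*$ up to positive rescaling of neurons.

*Proof.* Normalize $\theta$, and put
$$
D_j=\sum_{v\in V_1\cup\dots\cup V_j}\delta_v,\qquad E_j=2\varepsilon+7D_j .
$$
We prove by induction that
$$
E_j\le2\varepsilon(106M)^j\qquad(1\le j\le L). \tag{3}
$$
The right-hand side is always smaller than $1$, because $(106M)^L\le M^{8L}\le n^8$.

*Basic step.* For a sample S1, we have $F_\theta(\mathbf x)-F_\theta(\mathbf 0)=g_v(\mathbf p)$, where $v$ is the $i$-th child of $O$. Thus $\delta_v\le2\varepsilon$ on $V_1$, and $E_1\le2\varepsilon(1+7M)$.

*Induction step.* Assume (3) for some $j<L$. Then $D_j<1/7$, so Lemma 2 applies to every neuron in $V_1\cup\dots\cup V_j$. Let $(\mathbf x,y)$ be a sample S2 or S3 with index $j$. All neurons below $V_{j+1}$ read zero blocks. Lemma 3 and sample S0 therefore give
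$$
\Big|\sum_{v\in V_j}\rho\Big(\langle\mathbf a_v,\mathbf x_v\rangle+\sum_{c\text{ child of }v}g_c(\mathbf x_c)\Big)-y\Big|\le2\varepsilon+3D_j . \tag{4}
$$
Fix $\mathbf p\in P$ and write $\tau=\tau(\mathbf p)$. For $v\in V_j$, define the excess and the deficit of its children by
$$
\alpha_v=\sum_c\rho\big(g_c(\mathbf p)-\tau\big),\qquad
\gamma_v=\sum_c\rho\big(\tau-g_c(\mathbf p)\big).
$$

We first bound the excess. In the sample S2 indexed by $(j,i,\mathbf p)$, only the $i$-th child $c(v,i)$ contributes to the inner sum in (4). Lemma 2 gives $\langle\mathbf a_v,\bar{\mathbf p}\rangle\ge-\tau-4\delta_v$. The label is zero, so
$$
\sum_{v\in V_j}\rho\big(g_{c(v,i)}(\mathbf p)-\tau\big)\le2\varepsilon+3D_j+4D_j=E_j .
$$
Summing over $i$ yields
$$
\sum_{v\in V_j}\alpha_v\le ME_j . \tag{5}
$$

We next bound the deficit. In the sample S3 indexed by $(j,\mathbf p)$, the term of $v$ in (4) is at most
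$$
\rho(1+2\delta_v+M\tau+\alpha_v-\gamma_v)\le1+M\tau-\min\{\gamma_v,1\}+\alpha_v+2\delta_v .
$$
The label is $M^j(1+M\tau)$. Hence (4) and (5) imply
$$
\sum_{v\in V_j}\min\{\gamma_v,1\}\le ME_j+2\varepsilon+5D_j\le(M+1)E_j .
$$
Since $j<L$, we have $(M+1)E_j\le2\varepsilon(106M)^{j+1}<1$. Every $\gamma_v$ is therefore smaller than $1$, and $\sum_v\gamma_v\le(M+1)E_j$.

Adding the two bounds gives
$$\sum_{c\in V_{j+1}}|g_c(\mathbf p)-\tau(\mathbf p)|\le(2M+1)E_j.$$
There are six patterns, so $D_{j+1}-D_j\le6(2M+1)E_j$. Consequently,
$$
E_{j+1}\le(84M+43)E_j\le106M\,E_j ,
$$
which completes the induction.

Now $E_L<1$, so every $\delta_v$ is smaller than $1/7$. By Lemma 2, every coordinate of every $\mathbf a_v$ is within $2/7$ of $1$ or $-1$. No arc can therefore have had weight zero.

If $\varepsilon=0$, then every $\delta_v$ is zero. Lemma 2 gives $\sigma_v=1$, $\mathbf a_v=\mathbf a^*$, and $\beta_v=0$ for all $v$. It follows that every $b_v$ is zero, and sample S0 gives $b_O=0$. Thus the normalized parameter is $\theta^*$. ∎

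Deleting an arc or a neuron amounts to setting weights to zero. Every proper sub-network of $\mathcal G_{M,L}$ therefore makes an error of at least $\frac12n^{-8}$ on some sample, however it is retrained. For $M=2$, we have $n=2^{L+1}-2$, $N<18\log_2n$, and $d\le8\log_2n$.

**Remark 1.** With the squared loss, the example has $\epsilon_0^*=0$, while every proper sub-network has mean loss at least $n^{-16}/(4N)$. No removal of a neuron can meet the bound $(c+1)\epsilon_0^*$ of [2, Theorem 7], for any $c$. That theorem is conditional and is not contradicted. The example shows that no other criterion can make its conclusion hold for all over-parameterized DAG-DNNs.

**Remark 2.** At $\theta^*$, the $n$ neurons compute only $ML$ different functions, because a neuron's function depends only on its indices $(j,i)$. Having exponentially many identical copies thus does not make a neuron removable. Merging the copies would require new arcs.

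### 3.3 Classification and convolutional networks

The obstruction persists when only the training accuracy has to be preserved. We let a network predict the positive class exactly when its output is positive.

**Corollary 5.** Add to $\mathcal G_{M,L}$ one real input $x_0$ with an arc to $O$. There are $2N$ samples with binary labels that this network classifies correctly on a non-empty open set of parameters, but that no proper sub-network classifies correctly with any parameter.

*Proof.* Let $\varepsilon=\frac14n^{-8}$. Replace each sample $(\mathbf u,y)$ with a positive sample $(\mathbf u,x_0=y-\varepsilon)$ and a negative sample $(\mathbf u,x_0=y+\varepsilon)$. The function $F_{\theta^*}-x_0$ classifies all of them with margin $\varepsilon$, so nearby parameters also classify them correctly.

Conversely, suppose that $F_\theta+wx_0$ classifies all of them correctly. Comparing the two samples of a pair gives $w<0$. After rescaling the output, we may assume $w=-1$. Then $|F_\theta(\mathbf u)-y|\le\varepsilon$ for every original sample, and Theorem 4 applies. ∎

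The network $\mathcal G_{M,L}$ has jumps from the input to higher levels. Nearly the same conclusion holds without them. Let $\mathcal H_{k,L}$ be the complete $k$-ary tree with $L$ layers of neurons and $k^{L+1}$ inputs at its leaves. This is the graph of a one-channel convolutional network whose filter length and stride both equal $k$.

**Corollary 6.** Let $k\ge6$. Give every non-input node of $\mathcal H_{k,L}$ zero bias and the filter $(1,1,-1,-1,1,\dots,1)$. There are fewer than $6kL$ Boolean input vectors for which every ticket retains at least a fraction $1-4L/k$ of the neurons. This holds even though the weights of a ticket need not be shared.

*Proof.* Put $M=k-4$. Call a neuron a *core neuron* if it is reached from $O$ by always choosing one of the last $M$ children. We identify the core neurons with the neurons of $\mathcal G_{M,L}$.

Encode each sample S0–S3 as follows. For every core neuron $v$ and every $s\le4$, start at the $s$-th child of $v$ and follow first children until an input is reached. Place the $s$-th bit of $\mathbf x_v$ on that input. Set all other inputs to zero. With the given filter, the $s$-th child of $v$ outputs this bit, so the network reproduces the labels.

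Now take arbitrary parameters. On the samples, the $s$-th child of $v$ computes a function of one bit, which is an affine function of that bit. The first four children of $O$ are constant, as are the last $M$ inputs of each core neuron in $V_L$. The network therefore agrees on the samples with some parameter of $\mathcal G_{M,L}$ that has the same weights on the arcs leaving core neurons.

By Theorem 4, a ticket retains every core neuron. These form a fraction at least $(1-4/k)^L\ge1-4L/k$ of all neurons. ∎

For $0<\delta\le1/2$, take $k=\lceil4L/\delta\rceil$. Then $O(\delta^{-1}\log^2n)$ samples prevent the removal of more than $\delta n$ of the $n$ neurons of this convolutional network.

## 4 Upper bounds on the size of tickets

### 4.1 General DAGs and dense first levels

The first bound applies the usual linear dependence argument at each node.

**Proposition 7.** $T(N,L)\le\sum_{j=1}^L(N-1)^j<N^L$.

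*Proof.* On the samples, the vector of values of $z_v$ lies in the span of the constant vector and the value vectors of the nodes feeding $v$. At most $N-1$ of those nodes are needed to express it. Keep only their arcs and adjust the weights and bias of $v$, so that no value changes. After doing this at every node, delete the neurons that have no path to $O$. At most $(N-1)^j$ neurons remain at distance $j$ from $O$, and $j\le L$. ∎

A dense first level removes the exponential dependence on depth, whatever the rest of the graph may be.

**Proposition 8.** $(N-2)L/2\le T_{\rm dense}(N,L)\le(N-1)L$.

*Proof.* Choose an affine function $t$ that is positive on the samples and separates distinct samples. Let its values be $t_1<\dots<t_m$, where $m\le N$. As in [6], solving a triangular system gives coefficients such that
$$
F_\theta=\lambda_0+\sum_{i=1}^{m-1}\lambda_i\,\rho(t-t_i)\quad\text{on the samples.} \tag{6}
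$$

If every level has at most $N-1$ neurons, the network itself is a ticket of the required size. Otherwise, choose distinct neurons $v_1,\dots,v_{m-1}$ on a common level $\ell$. For every neuron, fix one outgoing arc. For every neuron of level at least 2, also fix one incoming arc from a neuron. Following these arcs in both directions from $v_i$ gives a path from level 1 to $O$. Keep only these paths and the input arcs of their level-1 neurons. At most $(N-1)L$ neurons remain.

Levels increase along arcs, so the parts of the paths below and above level $\ell$ are disjoint. Let the lower part compute $t$ and copy it with unit weights, and let $v_i$ compute $\rho(t-t_i)$. Put weight $\lambda_i$ on the arc leaving $v_i$, and weight $1$ on all later arcs. Give the later neurons, in order of level, biases large enough to make them active on every sample. Adjusting the output bias now yields (6).

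For the lower bound, join one scalar input $x$ to $O$ by $N-1$ disjoint chains of $L$ neurons. By the construction above, this network fits alternating labels $0,1,0,\dots$ at $x=1,\dots,N$. A continuous piecewise linear function that fits these labels has at least $N-2$ breakpoints.

A chain computes an affine function of $x$ clipped to an interval, since this class is closed under affine maps and $\rho$. An intact chain therefore contributes at most two breakpoints, and a broken chain contributes a constant. At least $(N-2)/2$ chains must remain intact. ∎

### 4.2 Trees

For trees, Proposition 7 can be improved by allowing retained neurons to act as linear relays. Fix a tree, its parameter, and $N$ samples. Replace every input node with one leaf for each of its outgoing arcs. An *antichain* is a set of nodes none of which is below another.

Let $\mathbf h_a$ and $\mathbf z_v$ be the vectors of values on the samples in the original network. We regard them modulo constant vectors, so they lie in a space of dimension $N-1$.

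**Definition 9.** Let $A$ be a set of neurons and leaves.

(i) For $v\in A\cup\{O\}$, let $A(v)$ consist of the nodes $a\in A$ below $v$ such that no element of $A$ lies strictly between $a$ and $v$.

(ii) The set $A$ is *sufficient* if $\mathbf z_v\in\operatorname{span}\{\mathbf h_a:a\in A(v)\}$ for $v=O$ and for every neuron $v\in A$.

(iii) For $v\in A\cup\{O\}$, the *rank* $r(v)$ is the largest dimension of $\operatorname{span}\{\mathbf h_a:a\in B\}$ over antichains $B\subseteq A$ below $v$. A leaf has rank zero.

The set of all neurons and leaves is sufficient.

**Lemma 10.** If $A$ is sufficient, then the union of the paths from $A$ to $O$ supports a ticket.

*Proof.* Call the retained neurons outside $A$ *relays*. For each $v$ in Definition 9(ii), the paths from $A(v)$ to $v$ form a subtree whose interior nodes are relays. These subtrees share no arcs or relays, and together they contain every retained arc.

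Express $\mathbf z_v$ as a combination of the $\mathbf h_a$ with $a\in A(v)$, and put the coefficient of $\mathbf h_a$ on the arc leaving $a$. Put weight $1$ on the arcs leaving relays. Proceeding upward from the leaves, give each relay a bias that makes it active on all samples, and correct the accumulated constant in the bias of $v$. By induction, $O$ and all neurons of $A$ keep their original values on the samples. ∎

The next lemma shows that branching has to be paid for by a loss of rank.

**Lemma 11.** Let $A$ be a sufficient set of minimum cardinality, and let $v$ be $O$ or a neuron in $A$. The elements of $A(v)$ can be ordered as $c_1,c_2,\dots$ so that
$$
r(c_i)\le N-1-i\qquad\text{and}\qquad r(c_i)\le r(v)-(i-1). \tag{7}
$$

*Proof.* For each $c\in A(v)$, fix an antichain $B_c$ attaining $r(c)$, and let $R_c$ be the span of its vectors. Suppose that $c_1,\dots,c_{i-1}$ have been chosen and that the set $C$ of remaining elements of $A(v)$ is non-empty. Put
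$$
W_i=\operatorname{span}\{\mathbf h_{c_1},\dots,\mathbf h_{c_{i-1}}\}+\sum_{c\in C}R_c .
$$
We claim that $\mathbf h_c\notin W_i$ for some $c\in C$.

Suppose otherwise. Then $\mathbf z_v\in W_i$. The set $B=\bigcup_{c\in C}B_c$ is an antichain, because the subtrees rooted at the elements of $C$ are disjoint. Form $A'$ from $A$ by deleting every node in or below $C$, except those in or below $B$. Then
$$A'(v)=\{c_1,\dots,c_{i-1}\}\cup B,$$
and the vectors of this set span $W_i$. For every other $w\in A'\cup\{O\}$, we have $A'(w)=A(w)$. Thus $A'$ is sufficient. It omits $C$, which contradicts the minimality of $A$ and proves the claim.

Choose $c_i\in C$ with $\mathbf h_{c_i}\notin W_i$, and continue until $A(v)$ is exhausted. For $k\le i$, the space $W_k$ contains $R_{c_i}$ and $\mathbf h_{c_1},\dots,\mathbf h_{c_{k-1}}$. The vectors $\mathbf h_{c_1},\dots,\mathbf h_{c_i}$ are therefore linearly independent modulo $R_{c_i}$. This gives $r(c_i)+i\le N-1$.

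Moreover, $\{c_1,\dots,c_{i-1}\}\cup B_{c_i}$ is an antichain below $v$ whose vectors span a space of dimension $r(c_i)+i-1$. This gives the second inequality. ∎

**Theorem 12 (Tickets in trees).** For all $N\ge2$ and $L\ge1$,
$$
T_{\rm tree}(N,L)\le\binom{N+L}{L}-L-1 .
$$

*Proof.* Take a sufficient set $A$ of minimum cardinality, with the orderings of Lemma 11. Each $a\in A$ determines a unique sequence $O=a_0,a_1,\dots,a_j=a$ with $a_s\in A(a_{s-1})$. Let $i_s$ be the position of $a_s$ in $A(a_{s-1})$, and call $(i_1,\dots,i_j)$ the *address* of $a$. Distinct nodes have distinct addresses.

Apply the first inequality of (7) to $a_1$ and the second to $a_2,\dots,a_j$. This gives
$$
0\le r(a)\le N-2-\sum_{s=1}^j(i_s-1).
$$
There are consequently at most $\binom{N-2+j}{j}$ addresses of length $j$.

Consider the ticket of Lemma 10. Charge to $a$ the relays between $a$ and $a_{j-1}$, as well as $a$ itself if it is a neuron. Every retained neuron is charged at least once. The neurons charged to $a$ lie on one path with the $j-1$ neurons $a_1,\dots,a_{j-1}$, so there are at most $L-j+1$ of them. The size of the ticket is therefore at most
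$$
\sum_{j=1}^L(L-j+1)\binom{N-2+j}{j}=\binom{N+L}{L}-L-1 .
$$
The equality follows from two applications of $\sum_{j=0}^m\binom{q+j}{j}=\binom{q+m+1}{m}$. ∎

**Corollary 13.** If $N\ge18L$, then
$$
\Big(\frac{N}{12L}\Big)^L\le T_{\rm tree}(N,L)\le\Big(\frac{3N}{L}\Big)^L,
\qquad
\Big(\frac{N}{12L}\Big)^L\le T(N,L)<N^L .
$$

*Proof.* Let $M=\lfloor N/(6L)\rfloor-1$. Since $N/(6L)\ge3$, we have $M\ge2$ and $M\ge N/(12L)$. By (1), the training set of $\mathcal G_{M,L}$ has at most $N$ samples. By Theorem 4, every ticket has at least $M^L$ neurons. The upper bounds follow from Proposition 7, Theorem 12, and
$$\binom{N+L}{L}\le\Big(\frac{e(N+L)}{L}\Big)^L\le\Big(\frac{3N}{L}\Big)^L .$$
∎

In particular, $T(N,L)=\Theta(N^L)$ for fixed $L$, and $T(N,L)=N^{(1-o(1))L}$ whenever $L=N^{o(1)}$.

**Remark 3.** Theorem 12 shows that the number of samples in our example has the optimal order among trees of logarithmic depth. If no neuron can be removed from a tree of size $n$, then
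$$n<\binom{N+L}{N}\le\big(e(1+L/N)\big)^N.$$
For $L\le K\ln n$ and $N=\lambda\ln n$, this gives $1<\lambda\big(1+\ln(1+K/\lambda)\big)$. The right-hand side tends to zero with $\lambda$, so $N=\Omega_K(\log n)$.

## 5 Conclusions

The weak lottery ticket hypothesis depends on the architecture, even when a ticket may be retrained without restriction. A dense first level guarantees a ticket with at most $(N-1)L$ neurons. With local receptive fields, logarithmically many samples can make every neuron necessary. For trees with $N\ge18L$, the worst-case ticket size is $(\Theta(N/L))^L$.

The lower bounds use designed data and give an inverse-polynomial gap in the loss, so they do not describe typical data sets. The upper bounds do not control the magnitude of the new weights. For general DAGs of growing depth, a factor $(12L)^L$ remains between our bounds. Lemma 11 uses the fact that a neuron feeds only one node, and we do not know whether a bound like that of Theorem 12 holds when neurons are shared.
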